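# On the Lipschitz continuity of value-at-risk for most portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value-at-risk is known not to be locally Hölder continuous at any continuous distribution. We ask how many portfolios can be affected by this failure at the same time. Let the returns of $n\ge2$ assets have a density which is continuous and positive on an open convex set, vanishes elsewhere, and is $O((1+|\xi|)^{-n-1})$. Let the probability levels be bounded away from 0 and 1. If $n\ge3$, or if there are finitely many levels, then after any perturbation of small total variation $\delta$ a Lipschitz estimate holds for all portfolios except a fraction $O(\delta^{n-1})$. This order is sharp. For two assets and any infinite set of levels, on the other hand, an arbitrarily small perturbation creates a discontinuity for a fraction of the portfolios arbitrarily close to one.

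## 1 Introduction

The distribution of returns in a portfolio problem is never known exactly, so it matters how the value-at-risk (VaR) responds to perturbations. Positive quantitative results usually compare a perturbed distribution with a fixed regular one. This property is called calmness (see [7], [13]). Henrion [6, Th. 3.1] showed that it does not extend to a comparison of two perturbed distributions. Near any continuous distribution on the line, VaR satisfies no Hölder estimate, even in total variation. His example empties a short interval next to the quantile. The same paper studies portfolios under an infinite family of VaR-constraints, which arises from first order stochastic dominance.

Reading these two parts of [6] together suggests a question which does not seem to have been considered. In a portfolio problem one perturbs the joint distribution of the assets, and this single perturbation acts on all portfolios. For how many of them can it destroy the Lipschitz property?

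We answer the question for the nominal densities described in the abstract, for perturbations of small total variation $\delta$, and for levels bounded away from 0 and 1. For $n\ge2$ assets the worst possible fraction is of exact order $\delta^{n-1}$, with one exception. With two assets, this order holds if and only if the set of levels is finite. For every infinite set, however sparse, the supremum of the fraction equals one.

The problem is geometric, because an empty interval of returns corresponds to an empty slab in $\mathbb R^n$. For $n\ge3$, no null set contains a hyperplane in every direction ([4], [9]; see also [5]). Our bound in this case rests on a known quantitative form of that fact [10]. The main work concerns $n=2$, where such null sets exist [1]. They are constructed by choosing the position of each line freely, also in recent work with prescribed directions [12]. Here the positions are dictated by the probability levels and move with the perturbation.

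## 2 A Lipschitz estimate for most portfolios

A portfolio is a vector $z\ge0$ in $\mathbb R^n$ with $\sum_iz_i=1$. Fractions of portfolios refer to normalized outer Lebesgue measure on this simplex. We put
$$\operatorname{VaR}_p(U)=\inf\{s\mid P(U\le s)\ge p\}.$$
The distance of total variation is $d_{TV}(X,Y)=\sup_B|P(X\in B)-P(Y\in B)|$. For real random variables, $d_K$ denotes the Kolmogorov distance, that is, the uniform distance of the distribution functions. Throughout, $n\ge2$ and the nominal return vector $X$ satisfies:

**(A)** $X$ has a density $f$ which is continuous and positive on an open convex set $\Omega$ and vanishes outside $\Omega$, and $(1+|\xi|)^{n+1}f(\xi)$ is bounded.

This covers all nondegenerate normal and log-concave distributions, as well as Student distributions with at least one degree of freedom. Nothing is assumed about the form of the perturbed distributions.

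We fix a compact interval $J_0\subset(0,1)$ and a nonempty set of levels $J\subseteq J_0$. With constants $L,\delta_0>0$ specified below, we call a portfolio $z$ *stable at $Y$* if
$$|\operatorname{VaR}_p(\langle z,Y\rangle)-\operatorname{VaR}_p(\langle z,Z\rangle)|\le L\,d_K(\langle z,Y\rangle,\langle z,Z\rangle)\tag{1}$$
for all $p\in J$ and all $Z$ with $d_{TV}(X,Z)\le\delta_0$. The right-hand side is at most $L\,d_{TV}(Y,Z)$. Calmness concerns the case $Y=X$, whereas a Lipschitz estimate requires the same $L$ for all $Y$ near $X$.

At the opposite extreme, we say that $z$ has a *gap at level $p$* if the distribution function of $\langle z,Y\rangle$ equals $p$ on an interval of positive length. Mixing in an arbitrarily small probability of large returns then raises $\operatorname{VaR}_p$ by at least the length of this interval. A gap thus makes VaR discontinuous at $Y$. If $p\in J$ and $d_{TV}(X,Y)<\delta_0$, it excludes (1) for every $L$, as well as any Hölder estimate.

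It is convenient to use the coordinates $x=(\xi_i-\xi_n)_{i<n}$, $y=\xi_n$ and $\theta=(z_1,\dots,z_{n-1})$. The return of a portfolio becomes
$$R_\theta=y+\langle\theta,x\rangle .$$
Let $\mu$ and $\nu$ be the distributions of $X$ and $Y$ in these coordinates. By (A), there is an $M$ with
$$f(x,y)\le M(1+|x|)^{-n-1}.\tag{2}$$
Put $F(\theta,s)=\mu(R_\theta\le s)$. Where $0<F<1$, the hyperplane $\{R_\theta=s\}$ meets $\Omega$, and hence meets its boundary in a relative null set. By Fubini's theorem and dominated convergence, $F$ is continuously differentiable there, with
$$\partial_sF=\int f(x,s-\langle\theta,x\rangle)\,dx>0,\qquad \nabla_\theta F=-\int x\,f(x,s-\langle\theta,x\rangle)\,dx.$$
In particular, the solution $q_p(\theta)$ of $F(\theta,\cdot)=p$ is continuous in $(p,\theta)$. By compactness, there are $\tau,\gamma,\beta>0$ such that
$$\partial_sF\ge\gamma,\qquad|\nabla F|\le\beta\tag{3}$$
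on the set
$$\mathcal K=\{(\theta,s)\mid\theta\in[-1,2]^{n-1},\ |s-q_p(\theta)|\le2\tau\text{ for some }p\in J_0\}.$$
We take $L=2/\gamma$ and $\delta_0=\gamma\tau$.

Call $s$ a $p$-quantile of $R_\theta$ under $\nu$ if $\nu(R_\theta<s)\le p\le\nu(R_\theta\le s)$. If $p\in J_0$, $\theta\in[-1,2]^{n-1}$ and $\delta=d_{TV}(X,Y)\le\delta_0$, every such $s$ satisfies
$$|F(\theta,s)-p|\le\delta,\qquad|s-q_p(\theta)|\le\delta/\gamma\le\tau.\tag{4}$$
Instability therefore requires a slab from which a substantial part of the mass is missing.

**Proposition 2.1** *Let $d_{TV}(X,Y)\le\delta_0$, and let (1) fail for the portfolio $\theta$ at the level $p$. Then there is an open interval $I$ of length $0<|I|\le2\tau$, having a $p$-quantile of $R_\theta$ under $\nu$ as an endpoint, such that*
$$(\mu-\nu)(R_\theta\in I)>\gamma|I|/2.\tag{5}$$

**Proof.** Let $I=(a,b)$ be the interval between the two values-at-risk in (1), and let $d$ be the Kolmogorov distance appearing there. Then $|I|>Ld$. One of the two returns is at most $a$ with probability at least $p$. The other is less than $b$ with probability at most $p$. Each inequality carries over to the other return with an error of at most $d$. Hence $\nu(R_\theta\in I)\le d<\gamma|I|/2$. On the other hand, (3) and (4), applied to $Y$ and $Z$, give $|I|\le2\tau$ and $\mu(R_\theta\in I)\ge\gamma|I|$. ∎

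In the plane, slabs in all directions can have a union of arbitrarily small mass, so (5) alone gives no bound. We use in addition that the two wedges between quantile lines of the same level balance each other in mass. This observation is familiar from the study of halving lines [8].

**Theorem 2.2** *Let $n=2$, let $X$ satisfy (A), and let $J\subseteq J_0$ have $N$ elements. If $\delta=d_{TV}(X,Y)\le\delta_0$, then the fraction of portfolios which are not stable at $Y$ is at most $CN\delta$, where $C$ depends only on $X$ and $J_0$.*

**Proof.** It suffices to treat one level $p$. By compactness, we may restrict $(\theta,p)$ to a neighbourhood of a given $(\theta_0,p_0)\in[0,1]\times J_0$. After enlarging $C$, we may also assume that $\delta$ is small.

Replacing $x$ by $x-x_0$ shifts $R_\theta$ by a constant. This affects neither (1), nor the lower bound on $\partial_sF$, nor the bound $f\le M$. We choose $x_0$ such that $\partial_\theta F$ vanishes at $(\theta_0,q_{p_0}(\theta_0))$. Put $c=\gamma/(32M)$. There is a compact rectangle $U\times V$ centred at this point such that $q_{p_0}(U)\subset\operatorname{int}V$ and
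$$\partial_sF\ge\gamma,\qquad|\partial_\theta F|\le\gamma c/2\qquad\text{on }U\times V.\tag{6}$$
For $p$ near $p_0$ and small $\delta$, relation (4) shows that
$$\Gamma=\{(\theta,s)\mid\theta\in U,\ s\text{ is a $p$-quantile of $R_\theta$ under }\nu\}$$
lies in $U\times V$. The set $\Gamma$ is compact, and its fibre over each $\theta\in U$ is a nonempty interval.

Let $\theta$ be an unstable portfolio in the middle half of $U$. Take the interval $I$ and its endpoint $s$ from Proposition 2.1, so that $(\theta,s)\in\Gamma$. Define
$$r=\max\{|\theta'-\theta|\mid(\theta',s')\in\Gamma,\ |s'-s|\ge c|\theta'-\theta|\},\qquad\rho=\max\{2r,|I|/c\},$$
$$T=\{(x,y)\mid|R_\theta-s|\le\rho(|x|-c)\}.$$
By (4) and (6), $\gamma cr/2\le2\delta$. Hence $[\theta-r,\theta+r]\subset\operatorname{int}U$ for small $\delta$. We claim that
$$|\mu-\nu|(T)\ge\gamma c\rho/8.\tag{7}$$

Suppose first that $\rho=|I|/c$. The part of the slab $\{R_\theta\in I\}$ with $|x|\ge2c$ lies in $T$. The remaining part has $\mu$-measure at most $4cM|I|=\gamma|I|/8$. So (7) follows from (5).

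Now suppose that $\rho=2r$, and let $\theta'$ realize the maximum defining $r$. The fibre of $\Gamma$ over $\theta'$ contains a point at distance at least $cr$ from $s$. Approaching $\theta'$ from outside $[\theta-r,\theta+r]$, we see that it also contains a point at distance at most $cr$. Being an interval, it contains an $s'$ with $|s'-s|=cr$.

Denote the pairs $(\theta,s)$ and $(\theta',s')$ by $(\theta_1,s_1)$ and $(\theta_2,s_2)$, in the order for which $s_2-s_1=cr$. With $A_i=R_{\theta_i}-s_i$ and $t=x\operatorname{sign}(\theta_2-\theta_1)$, we have $A_2-A_1=r(t-c)$. Consider the wedges
$$G=\{A_2<0<A_1\}\subseteq\{t<c\},\qquad H=\{A_1\le0\le A_2\}\subseteq\{t\ge c\}.$$
On both of them, $|R_\theta-s|\le r|t-c|$. The definition of a quantile and (6) yield
$$\nu(G)-\nu(H)=\nu(A_2<0)-\nu(A_1\le0)\le0,$$
$$\mu(G)-\mu(H)=F(\theta_2,s_2)-F(\theta_1,s_1)\ge\gamma cr/2.$$
The triangle $G_0=G\cap\{t>-3c\}$ has area $8c^2r$, so $\mu(G_0)\le\gamma cr/4$. On $G\setminus G_0$ and on $H$ we have $|t-c|\le2(|x|-c)$, so these disjoint sets lie in $T$. Consequently,
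$$|\mu-\nu|(T)\ge(\mu-\nu)(G\setminus G_0)+(\nu-\mu)(H)\ge\gamma cr/4,$$
which proves (7).

Next, let $\theta,\tilde\theta$ be two such unstable portfolios with $|\theta-\tilde\theta|>\rho+\tilde\rho$. The maximality of $r$ gives $|s-\tilde s|<c|\theta-\tilde\theta|$. A common point of $T$ and $\tilde T$ would satisfy $|x|\ge c$ and
$$|\theta-\tilde\theta|\,|x|\le|s-\tilde s|+(\rho+\tilde\rho)(|x|-c)<|\theta-\tilde\theta|\,|x|.$$
Thus $T$ and $\tilde T$ are disjoint.

By Vitali's covering lemma, there is a countable disjoint subfamily of the intervals $[\theta-\rho,\theta+\rho]$ whose fivefold enlargements cover all the portfolios under consideration. The corresponding sets $T$ are disjoint, and $|\mu-\nu|$ has total mass $2\delta$. By (7), the enlargements have total length at most $160\,\delta/(\gamma c)$. ∎

With more assets, the number of levels plays no role. The inequality needed here is essentially the endpoint estimate of Oberlin and Stein [10] for the Radon transform. For completeness, we derive it by Córdoba's second moment argument [2].

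**Theorem 2.3** *Let $n\ge3$, let $X$ satisfy (A), and let $J\subseteq J_0$ be arbitrary. If $\delta=d_{TV}(X,Y)\le\delta_0$, then the fraction of portfolios which are not stable at $Y$ is at most $C\delta^{n-1}$, where $C$ depends only on $X$ and $J_0$.*

**Proof.** Let $S$ be the Borel set of portfolios $\theta$ for which (5) holds with some open interval having rational endpoints. Let $I(\theta)$ be the first such interval in a fixed enumeration. Approximating the interval of Proposition 2.1 from inside shows that $S$ contains all unstable portfolios. Denote the Lebesgue measure of $S$ by $v$, and put
$$\Phi=\int_S\frac{\mathbf 1\{R_\theta\in I(\theta)\}}{|I(\theta)|}\,d\theta .$$
The measure $(\mu-\nu)^+$ is dominated by $\mu$ and has mass $\delta$. By (5) and the Cauchy–Schwarz inequality,
$$(\gamma v/2)^2\le\Big(\int\Phi\,d(\mu-\nu)^+\Big)^2\le\delta\int\Phi^2\,d\mu.\tag{8}$$
The integrals of $(1+|x|)^{-n-1}$ over hyperplanes of $\mathbb R^{n-1}$ are uniformly bounded. Substituting $s=R_\theta$ for $y$ and using (2), we therefore get
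$$\mu(R_\theta\in I,\,R_{\theta'}\in I')\le M\int_I\int\frac{\mathbf 1\{\langle\theta'-\theta,x\rangle\in I'-s\}}{(1+|x|)^{n+1}}\,dx\,ds\le C'\frac{|I|\,|I'|}{|\theta-\theta'|}.$$
Among sets of measure $v$, the integral of $|\theta-\cdot|^{-1}$ is largest for a ball centred at $\theta$. Since $n-1\ge2$, it follows that
$$\int\Phi^2\,d\mu\le C'\int_S\int_S\frac{d\theta\,d\theta'}{|\theta-\theta'|}\le C''v^{2-1/(n-1)}.$$
Together with (8), this gives the assertion. ∎

The exponent in both theorems is already attained at a single level.

**Proposition 2.4** *Let $n\ge2$, let $X$ satisfy (A), and let $p\in(0,1)$. There is a $c>0$ such that, for all small $\delta>0$, some $Y$ with $d_{TV}(X,Y)\le\delta$ has a gap at level $p$ for a fraction at least $c\delta^{n-1}$ of the portfolios.*

**Proof.** Fix any portfolio $\theta_0$. Put $s_0=q_p(\theta_0)$ and $W=\{|R_{\theta_0}-s_0|\le\eta(1+|x|)\}$. By (2), $\mu(W)\le C\eta$. For small $\eta$, delete the mass in $W$ and rescale the parts of $\mu$ below and above $W$ to have masses $p$ and $1-p$. The resulting distribution is at distance $\mu(W)$ from $\mu$. If $|\theta-\theta_0|\le\eta$, then $R_\theta<s_0-\eta$ on the lower part and $R_\theta>s_0+\eta$ on the upper part. It remains to take $\eta=\delta/C$. ∎

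In the setting of either theorem, comparison of volumes shows that every portfolio is within distance $O(\delta)$ of a stable one. A prescribed portfolio, such as a nominally optimal one, is not protected, because $\theta_0$ was arbitrary in the last proof. For the non-robustness of VaR-optimal decisions, see also [3].

Although the right-hand side of (1) uses the Kolmogorov distance, the closeness of $Y$ to $X$ cannot be weakened to closeness in the Prokhorov metric. To see this, approximate $\mu$ by the uniform distribution on $k$ distinct points. Mix in one point with very low returns, with the weight $\alpha=O(1/k)$ determined by $\alpha+(1-\alpha)\lfloor pk\rfloor/k=p$. Then almost every portfolio has a gap at level $p$.

## 3 The failure of continuity for two assets and infinitely many levels

Deleting a neighbourhood of a Besicovitch set produces empty slabs in all directions, but at levels which we cannot choose. One might therefore expect Theorem 2.2 to extend at least to sparse infinite sets of levels, such as a rapidly converging sequence. The next result shows that it extends to no infinite set.

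**Theorem 3.1** *Let $n=2$ and let $X$ satisfy (A). For every $\varepsilon>0$ there is an $N$ with the following property. If $J\subseteq J_0$ has at least $N$ elements, then there is a $Y$ with a density and with $d_{TV}(X,Y)\le\varepsilon$ such that a fraction at least $1-\varepsilon$ of the portfolios have a gap at some level of $J$.*

We shall add a small random measure which displaces the quantile lines of all levels at once. On a short interval of portfolios, each level has a positive probability that its lines fall into a Besicovitch pattern, and different levels provide independent trials.

Two lemmas prepare the proof. The first is a discrete form of the classical construction by duality [1]. It uses the following known fact: if $\mathcal C=\{\sum_{i\ge1}e_i4^{-i}\mid e_i\in\{0,1\}\}$, then almost every orthogonal projection of $\mathcal C\times\mathcal C$ has length zero (see [11]). Let $\omega$ be the measure on $\mathbb R^2$ with density $(1+|x|)^{-3}$.

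**Lemma 3.2** *For all $A,\varepsilon>0$ there are $m\in\mathbb N$ and $a_1,\dots,a_m\in[0,1]$ such that $\omega(W)\le\varepsilon$, where*
$$W=\bigcup_{k=1}^m\Big\{(x,y)\ \Big|\ |y+tx-a_k|\le \tfrac Am\text{ for some }t\in\big[\tfrac{k-1}m,\tfrac km\big]\Big\}.$$

**Proof.** Expansion in base 4 gives $k/m=a_k+2b_k$ with $a_k,b_k\in\mathcal C$. With this choice, $W$ lies in the closed set
$$W_m=\{(x,y)\mid|y+(a+2b)x-a|\le(A+|x|)/m\text{ for some }a,b\in\mathcal C\}.$$
The sets $W_m$ decrease and have finite $\omega$-measure. By compactness of $\mathcal C$, the section of their intersection at $x$ is $(1-x)\mathcal C-2x\,\mathcal C$. This is a null set for almost every $x$. Hence $\omega(W_m)\to0$. ∎

The second lemma turns a set containing quantile lines into gaps at exactly the prescribed levels.

**Lemma 3.3** *Let $\mu_1$ be a probability measure on $\mathbb R^2$, let $E$ be a Borel set, and let $I_1,\dots,I_l$ be disjoint compact intervals. Suppose that numbers $p_i$ and $u_i<v_i$ satisfy, for all $i$ and all $\theta\in I_i$,*
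$$\mu_1(R_\theta\le u_i)<p_i<\mu_1(R_\theta<v_i)\tag{9}$$
*and $\{u_i\le R_\theta\le v_i\}\subseteq E$. Then the part of $\mu_1$ in $E$ can be replaced by finitely many atoms in $\mathbb R^2$ in such a way that, for each $i$, all but finitely many $\theta\in I_i$ have a gap at level $p_i$.*

**Proof.** Number the intervals from left to right. Choose $t_i$ to the left of $I_i$ and, if $i>1$, to the right of $I_{i-1}$. The point $\zeta_i=(-T,Tt_i)$ has return $T(t_i-\theta)$. For large $T$ and all $\theta\in I_j$, this is below $u_j$ if $i\le j$ and above $v_j$ if $i>j$. The return of $\zeta_0=(0,T)$ is above all $v_j$.

The return of a point outside $E$ never enters $[u_i,v_i]$ as $\theta$ runs through $I_i$. Therefore $b_i=\mu_1(\{R_\theta<u_i\}\setminus E)$ does not depend on $\theta\in I_i$.

By (9), $\mu_1(E)>0$. Choose sets of $k$ distinct points whose uniform distributions converge weakly to $\mu_1(\cdot\mid E)$ as $k\to\infty$. Give each point the mass $w=\mu_1(E)/(k+l)$. Then give $\zeta_1,\dots,\zeta_l$ successively masses $w_i\in[0,w)$ such that
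$$b_i+w_1+\dots+w_i\in p_i+w\mathbb Z,$$
and put the remaining mass $lw-\sum_iw_i$ at $\zeta_0$. Together with the part of $\mu_1$ outside $E$, this defines probability measures $\nu_k$ converging weakly to $\mu_1$.

If $\theta_k\to\theta$, the distribution of $R_{\theta_k}$ under $\nu_k$ converges weakly to that of $R_\theta$ under $\mu_1$. By the portmanteau theorem and compactness of the $I_i$, the inequalities (9) thus hold for $\nu_k$ and all $\theta\in I_i$, once $k$ is large.

For all but finitely many $\theta\in I_i$, the $k$ points have distinct returns. On $[u_i,v_i]$, the distribution function of $R_\theta$ under $\nu_k$ is then a step function with values in $p_i+w\mathbb Z$ and with steps of height $w$. It starts below $p_i$ and ends above $p_i$. Hence it equals $p_i$ on an interval of positive length. ∎

**Proof of Theorem 3.1.** It suffices to obtain both bounds with $\varepsilon$ replaced by a constant multiple of it. We may assume that $1/\varepsilon$ is an integer and $\varepsilon\le\min\{\delta_0,1/2\}$. Apply Lemma 3.2 with $A=(\beta+2)/\gamma$ to obtain $m$, $a_k$ and $W$, and put
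$$b=(2+2A)m/\varepsilon,\qquad T=b+1+\max\{|s|\mid(\theta,s)\in\mathcal K\}.$$
Let $h>0$ be small, with $1/h$ a multiple of $2/\varepsilon$, and put $w=h/m$. The number $h$ will be chosen last. All other constants depend only on $X$, $J_0$ and $\varepsilon$.

On each of the segments $\{\pm b\}\times[-T,T]$, place $\varepsilon/(2w)$ atoms of mass $w$ at the midpoints of equal subsegments. Their spacing is $\kappa h$, where $\kappa=4T/(\varepsilon m)$. Let $\mu_0$ be the sum of these atoms and $(1-\varepsilon)\mu$. Let $\mu_1$ arise from $\mu_0$ by shifting the atoms vertically, by independent amounts uniformly distributed in $[-Bh,Bh]$. The constant $B$ is specified below.

Divide $[0,1]$ into blocks of length $h$. Fix a block $[\theta_0,\theta_0+h]$ and a level $p\in J_0$, and let $s_0$ be the $p$-value-at-risk of $R_{\theta_0}$ under $\mu_0$. For $k=1,\dots,m$, put
$$\theta_k=\theta_0+kw,\qquad I_k=[\theta_k-(1-\varepsilon)w,\theta_k],$$
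$$s_k=s_0+ha_k,\qquad u_k=s_k-Aw,\qquad v_k=s_k+Aw.$$
By (4), applied to $\mu_0$, the rectangle $[\theta_0,\theta_0+h]\times[s_0-Ah,s_0+(1+A)h]$ lies in $\mathcal K$ for small $h$.

The line $\{R_\theta=s\}$ meets $\{x=\pm b\}$ at height $s\mp b\theta$. Let $H_k^\pm$ be the interval of these heights for $(\theta,s)\in I_k\times[u_k,v_k]$. The intervals $H_k^+$ move downwards as $k$ increases, and the $H_k^-$ move upwards. Consecutive ones are separated by at least $b\varepsilon w-(1+2A)h=h$. All of them lie within $C_1h$ of $y^\pm=s_0\mp b\theta_0$, where $C_1=b+1+A$.

Let $i^\pm$ be the number of unshifted atoms on $\{x=\pm b\}$ at height at most $y^\pm$. By the choice of $s_0$,
$$0\le(1-\varepsilon)F(\theta_0,s_0)+w(i^++i^-)-p\le2w.\tag{10}$$
Choose integers $j_k$ such that
$$|(1-\varepsilon)F(\theta_k,s_k)+w(i^++i^-+j_k)-p|\le w/2.\tag{11}$$
By (3) and (10), $|j_k|\le j_*:=\lceil2\beta m\rceil+3$. We split $j_k=j_k^++j_k^-$, where
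$$j_k^+=-2kj_*,\qquad j_k^-=j_k+2kj_*.$$
Then $j_k^+$ is decreasing, $j_k^-$ is nondecreasing, and $|j_k^\pm|\le(2m+1)j_*$.

Call the level $p$ *successful* for the block if, for all $k$ and both signs, no shifted atom on $\{x=\pm b\}$ has its height in $H_k^\pm$, and exactly $i^\pm+j_k^\pm$ of them lie below $H_k^\pm$. In this case, for $(\theta,s)\in I_k\times[u_k,v_k]$,
$$\mu_1(R_\theta<s)=\mu_1(R_\theta\le s)=(1-\varepsilon)F(\theta,s)+w(i^++i^-+j_k).$$
For $\theta\in I_k$, both $F(\theta,v_k)-F(\theta_k,s_k)$ and $F(\theta_k,s_k)-F(\theta,u_k)$ are at least $(\gamma A-\beta)w=2w$. In view of (11), success therefore implies
$$\mu_1(R_\theta\le u_k)<p<\mu_1(R_\theta<v_k)\qquad(\theta\in I_k,\ k=1,\dots,m).\tag{12}$$

We now bound the probability of success from below. On either vertical line, the complement of the intervals $H_k^\pm$ consists of $m+1$ regions, each of length at least $h$. Number the unshifted atoms from the bottom. Assign them to the regions by requiring that atom $i$ lie below $H_k^\pm$ if and only if $i\le i^\pm+j_k^\pm$. These requirements are consistent because of the monotonicity of $j_k^\pm$. As $|y^\pm|\le T-1$, the required counts lie between zero and the total number of atoms on the line for small $h$. So $p$ is successful if every atom lands in its assigned region.

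Put $C_2=C_1+\kappa((2m+1)j_*+1)$ and $B=C_1+C_2+1$. An atom starting within $C_2h$ of $y^\pm$ can reach a subinterval of length $h$ of its region. Hence it lands in its region with probability at least $1/(2B)$. Any other atom starts in its region, which is a half-line, and stays there with probability at least $1/2$. It stays there surely if it starts farther than $(C_2+B)h$ from $y^\pm$. At most $2(C_2+B)/\kappa+1$ atoms on each line start within that distance. Consequently, success has probability at least some $\pi>0$ which is independent of $h$, the block and the level.

Choose $N$ with $(1-\pi)^N\le\varepsilon$, and fix $N$ levels from $J$. For a given block and two of these levels $p,p'$, relations (3) and (10) give
$$|p-p'|\le\Big(\beta+\frac2{\kappa m}\Big)|s_0-s_0'|+4w.$$
Hence the heights $y^\pm$ belonging to different levels stay a positive distance apart as $h\to0$, uniformly over the blocks. Success depends only on atoms starting within $(C_2+B)h$ of these heights. For small $h$, the $N$ success events of one block are therefore independent. The expected fraction of blocks without a successful level is then at most $\varepsilon$. We fix a realization of $\mu_1$ for which this fraction is at most $\varepsilon$, and select one successful level in every other block.

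For such a block, all strips $\{u_k\le R_\theta\le v_k\}$ with $\theta\in I_k$ lie in
$$\{(x,y)\mid(x,(y+\theta_0x-s_0)/h)\in W\}.$$
By (2), this set has $\mu$-measure at most $Mh\,\omega(W)\le Mh\varepsilon$. Let $E$ be the union of these sets and of the two lines $\{x=\pm b\}$. Then $\mu(E)\le M\varepsilon$.

Because of (12), Lemma 3.3 applies to the intervals $I_k$ of all these blocks together. It yields a probability measure $\nu$ consisting of finitely many atoms and the restriction of $(1-\varepsilon)\mu$ to the complement of $E$. The distance of total variation between $\mu$ and $\nu$ is thus at most $(1+M)\varepsilon$. A fraction at least $(1-\varepsilon)^2$ of the portfolios have a gap at a level of $J$.

Finally, spread each atom uniformly over a disc of radius $r$. This produces a density and preserves the bound on the total variation. Returns change by at most $2r$, so all gaps longer than $4r$ survive. For small $r$, these account for a fraction at least $1-3\varepsilon$ of the portfolios. ∎

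The results of the two sections combine as follows.

**Corollary 3.4** *Let $n\ge2$, let $X$ satisfy (A), and let $\emptyset\ne J\subseteq J_0$. For $0<\delta<\delta_0$, let $u(\delta)$ be the supremum, over all $Y$ with $d_{TV}(X,Y)\le\delta$, of the fraction of portfolios which are not stable at $Y$. If $n\ge3$ or $J$ is finite, then*
$$c\,\delta^{n-1}\le u(\delta)\le C\delta^{n-1}$$
*with constants $c,C>0$ independent of $\delta$. If $n=2$ and $J$ is infinite, then $u(\delta)=1$.*

In particular, replacing a single VaR-constraint by constraints for all levels in a nondegenerate compact subinterval of $(0,1)$ preserves the order of the exceptional fraction exactly when there are at least three assets. For two assets and $N$ levels, the best constant in front of $\delta$ grows at most linearly in $N$ by Theorem 2.2. By Theorem 3.1 it tends to infinity however the levels are placed in $J_0$. We have not determined its exact growth.
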